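\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\Bay}{\mathfrak B}
\newcommand{\Mm}{\mathfrak M}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[The Regret Profile of Structured Adaptive LQR]{The Regret Profile of Structured Adaptive LQR: Square-Integrable Controller Identifiability and All Bayes Regret Rates}
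\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the order of the optimal Bayes regret in adaptive linear--quadratic regulation for the uniform prior on any compact convex set of stabilizable and observable models. To each model and horizon we attach an explicit number, its regret profile. A single policy, given neither the horizon nor a stabilizing gain, has regret at most a constant times the profile at every model and every horizon. For regular noise and a nonconstant optimal gain, no policy improves on the order of the averaged profile. It follows that Bayes regret is $O(\log T)$ exactly when the condition number of controller identifiability is square integrable, and minimax regret is $O(\log T)$ exactly when it is bounded. On semialgebraic sets, the unbounded Bayes rates are $(\log T)^{\beta+1}$, $T^\alpha(\log T)^\beta$ and $\sqrt T$, where $\alpha\in(0,1/2)$ is rational and $\beta\ge0$ is an integer. Each occurs for an affine single-input family. The same construction realizes every rational minimax exponent in $(0,1/2]$ and shows that telling logarithmic from square-root minimax regret is NP-hard.
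\end{abstract}

\keywords{Adaptive control, Bayes regret, controller identifiability, dual control, linear--quadratic regulator.}

\maketitle

\section{Introduction}\label{sec:intro}
In adaptive linear--quadratic regulation (LQR), the price of not knowing the plant depends on what is known about its structure. With both dynamics matrices unknown, regret over $T$ steps is of order $\sqrt T$ up to logarithmic factors \cite{AS11,SF20}. With one matrix known it can be logarithmic \cite{CCK20,JP22}. The obstacle to the faster rate is a change of model that alters the optimal gain but cannot be seen under optimal feedback \cite{ZS21,ZS22}. Liu \cite{Liu26a} called the absence of such changes controller identifiability (CI). He proved that CI separates logarithmic from square-root minimax regret on balls of radius proportional to $T^{-1/4}$ around a known model.

Two later papers remove the shrinking ball. Vignola, Zeilinger and Lee \cite{VZL26} obtain $O(\log^2T)$ regret at each fixed model with CI, allowing a singular input penalty. Their constant deteriorates near models where CI fails. Liu \cite{Liu26b} classifies minimax regret on a fixed parameter ball, for Gaussian noise and partial observations. He shows that the polynomial exponents are rational, exhibits the exponent $1/3$, and computes the rate by quantifier elimination. His probing schedule is set by a worst-case exponent. These results describe one fixed model and the worst model. They do not give the order of the regret at the models in between.

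Those models decide the Bayesian problem, which is the original formulation of dual control \cite{Fel60}. Posterior sampling has Bayes regret $O(\sqrt T)$ up to logarithmic factors \cite{OGJ20}, but this bound ignores structure. In a structured family CI often fails only on a null set. Almost every model then admits logarithmic regret, while minimax regret can be of order $\sqrt T$, and neither fact determines the average. A similar effect produces Lai's $\log^2T$ Bayes regret for bandits \cite{Lai87}. We solve this problem for all convex model sets, which include affine families with interval or ellipsoidal parameter bounds.

The paper makes three contributions.

1) We define a profile $\rho_T(\theta)$ by a finite-dimensional formula. One policy has regret $O(\rho_T(\theta))$ uniformly in the model $\theta$ and the horizon $T$, and the optimal Bayes regret has the order of the average of $\rho_T$. No logarithmic factor is lost.

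2) We write CI as finiteness of a condition number $\kappa(\theta)$. Bayes regret is $o(\sqrt T)$ if and only if $\kappa$ is finite almost everywhere, and is $O(\log T)$ if and only if $\kappa\in L^2$. Minimax regret is $O(\log T)$ if and only if $\kappa$ is bounded.

3) We give the complete list of Bayes rates on semialgebraic convex sets. To realize them, we embed an arbitrary polynomial map in the optimal gain of an affine family. This also realizes every rational minimax exponent in $(0,1/2]$ and yields the hardness result.

The profile is built from a local two-point modulus, in the spirit of \cite{DL91,CL15}. Its analysis rests on a quantitative form of the gain invariance in \cite[Theorem~2]{Liu26a}. The way volumes near a singular set produce a power and a logarithm is familiar from singular learning theory \cite{Wat09}.

Sections~\ref{sec:problem} and \ref{sec:main} contain the definitions and the theorems. Upper and lower bounds are proved in Sections~\ref{sec:upper} and \ref{sec:lower}, and Section~\ref{sec:ill} constructs the families. Auxiliary proofs are in the appendices.

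\emph{Notation.} The norm $\norm\cdot$ is Euclidean for vectors and Frobenius for matrices. Generic constants $c,C>0$ depend only on the cost matrices, the initial state, the noise law, its known variance bound, and the set $\cS$ introduced below. In particular, they do not depend on $\Theta$, $\theta$, $T$ or a competing policy. We write $a\simeq b$ for $cb\le a\le Cb$. The symbols $O$, $o$ and $\asymp$ refer to large horizons with $\Theta$ fixed, and their constants may depend on $\Theta$.

\section{Problem Formulation}\label{sec:problem}
\subsection{System model and optimal control}
The observed state $x_t\in\R^{n_x}$ and the input $u_t\in\R^{n_u}$ satisfy
\[
x_{t+1}=A_\theta x_t+B_\theta u_t+w_{t+1},
\]
with $x_0$ fixed. Each step costs $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q\succeq0$ and $R\succ0$ are known. We identify $\theta$ with the matrix $[A_\theta\ B_\theta]$, and denote the two blocks of any matrix $v$ of this size by $A[v]$ and $B[v]$.

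\begin{assumption}\label{a:noise}
The noise is i.i.d., with a law that does not depend on $\theta$. It has mean zero, covariance $W\succ0$ and a finite fourth moment. An upper bound on $\tr W$ is known.
\end{assumption}

\begin{assumption}\label{a:models}
The true model lies in a known compact convex subset $\Theta$ of a known compact set $\cS$. For each $\theta\in\cS$, the pair $(A_\theta,B_\theta)$ is stabilizable and $(Q^{1/2},A_\theta)$ is observable.
\end{assumption}

One may take $\cS=\Theta$. The larger set serves only to express uniformity in $\Theta$. For the lower bounds we use the noise condition of \cite{Liu26a}.

\begin{assumption}\label{a:density}
The noise has a density whose square root has a square-integrable weak gradient.
\end{assumption}

Let $P_\theta$ be the unique positive semidefinite solution of the discrete algebraic Riccati equation, and put
\[
K_\theta=(R+B_\theta^\top P_\theta B_\theta)^{-1}B_\theta^\top P_\theta A_\theta,
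\qquad F_\theta=A_\theta-B_\theta K_\theta .
\]
These matrices are smooth on a neighborhood of $\cS$, and $F_\theta$ is Schur stable \cite[Lemma~4]{Liu26a}. By compactness there are $\varepsilon_0>0$ and $\omega\in(0,1)$ such that
\begin{equation}\label{eq:stable}
\norm{G^k}\le C\omega^k\quad(k\ge0)
\qquad\text{if }\norm{G-F_\theta}\le\varepsilon_0\text{ for some }\theta\in\cS .
\end{equation}

\subsection{Bayes and minimax regret}
A policy $\pi$ draws $u_t$ from a kernel that depends on the observed history and not on $\theta$. Its regret $R_T^\pi(\theta)\ge0$ is its expected cost over $T$ steps minus the least expected cost attainable with $\theta$ known. Let $\cV$ be the linear span of $\Theta-\Theta$, let $d=\dim\cV$, and let $\lambda$ be normalized $d$-dimensional volume on $\Theta$. Define
\[
\Bay_T=\inf_\pi\int R_T^\pi(\theta)\,\lambda(d\theta),
\qquad
\Mm_T=\inf_\pi\sup_{\theta\in\Theta}R_T^\pi(\theta).
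\]
The policies in these infima may know $T$ and the noise law. Any prior whose density with respect to $\lambda$ is bounded above and away from zero gives a Bayes regret of the same order.

It is convenient to work with the control loss
\[
L_s^\pi(\theta)=\E_\theta^\pi\sum_{t<s}\norm{u_t+K_\theta x_t}^2 .
\]
The next lemma collects estimates from \cite{Liu26a}. Appendix~\ref{app:riccati} recalls their derivation.

\begin{lemma}\label{lem:compare}
Under Assumptions~\ref{a:noise} and \ref{a:models}, for all $\pi$, all $\theta\in\cS$ and $s,T\ge1$,
\[
\E_\theta^\pi\sum_{t<s}\norm{x_t}^2\le C(s+L_s^\pi(\theta)),
\qquad R_T^\pi(\theta)\le C(1+L_T^\pi(\theta)).
\]
For $T\ge C$, also $L^\pi_{\lfloor T/2\rfloor}(\theta)\le C(1+R_T^\pi(\theta))$.
\end{lemma}

\subsection{Controller identifiability and the regret profile}
Replacing $\theta$ by $\theta+v$ under the fixed gain $K_\theta$ changes the closed-loop matrix by
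\[
\cZ_\theta v=A[v]-B[v]K_\theta .
\]
Let $DK_\theta[v]$ be the derivative of the optimal gain in direction $v$, and set
\[
\kappa(\theta)=\sup_{v\in\cV}\frac{\norm{DK_\theta[v]}}{\norm{\cZ_\theta v}}\in[0,\infty],
\]
with $0/0=0$. The condition CI of \cite{Liu26a} says that $DK_\theta$ vanishes on $\cV\cap\ker\cZ_\theta$. It holds exactly when $\kappa(\theta)<\infty$.

\begin{definition}
For $\theta\in\Theta$ and real $t\ge1$, let
\begin{equation}\label{eq:phi}
\varphi_\theta(t)=1+\max_{\substack{\theta+v\in\Theta\\ t\norm{\cZ_\theta v}^2\le1}}
\min\bigl\{t\norm{K_{\theta+v}-K_\theta}^2,\ \norm v^{-2}\bigr\},
\end{equation}
where the minimum is zero at $v=0$. The \emph{regret profile} is
\[
\rho_T(\theta)=\sum_{k=0}^{\lfloor\log_2T\rfloor}\varphi_\theta(2^k).
\]
\end{definition}

The maximum runs over the models that $t$ steps of optimal feedback cannot separate from $\theta$. Confusing such a model with $\theta$ costs about $t\norm{K_{\theta+v}-K_\theta}^2$. Ruling it out by probing costs about $\norm v^{-2}$. The profile charges the cheaper option once on each dyadic time scale.

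\section{Main Results}\label{sec:main}
\subsection{Optimality of the profile}
\begin{theorem}\label{thm:profile}
Let Assumptions~\ref{a:noise} and \ref{a:models} hold.
\begin{enumerate}
\item The policy $\pi^\circ$ of Algorithm~\ref{alg}, which does not use $T$, satisfies
\[
R_T^{\pi^\circ}(\theta)\le C\rho_T(\theta)
\qquad\text{for all }\theta\in\Theta,\ T\ge2 .
\]
\item If Assumption~\ref{a:density} also holds, then
\[
\Bay_T\ge c\int\rho_T\,d\lambda-C\log T\qquad\text{for all }T\ge2 .
\]
\item If, in addition, $K_\theta$ is not constant on $\Theta$, then
\[
\Bay_T\asymp\int\rho_T\,d\lambda .
\]
\end{enumerate}
The constants in parts 1 and 2 are the same for all convex $\Theta\subseteq\cS$.
\end{theorem}

Part 1 is proved in Section~\ref{sec:upper}, and the other parts in Section~\ref{sec:average}. If $K_\theta$ is constant on $\Theta$, that gain has bounded regret by Lemma~\ref{lem:compare}.

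\subsection{Criteria for logarithmic regret}
\begin{theorem}\label{thm:criteria}
Under Assumptions~\ref{a:noise}--\ref{a:density}:
\begin{enumerate}
\item $\Bay_T=O(\log T)$ if and only if $\int\kappa^2\,d\lambda<\infty$.
\item $\Mm_T=O(\log T)$ if and only if $\sup_\Theta\kappa<\infty$.
\item If CI holds $\lambda$-almost everywhere, then $\Bay_T=o(\sqrt T)$. Otherwise $\Bay_T\asymp\sqrt T$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:class}.

\begin{remark}
The proof also gives $\rho_T(\theta)\le C\min\{(1+\kappa(\theta)^2)\log T,\sqrt T\}$. Thus $\pi^\circ$ has logarithmic regret at every model with CI, without being told where CI holds. In the present setting, with $R\succ0$ and $\Theta$ compact, this improves the $O(\log^2T)$ bound of \cite[Theorem~4]{VZL26}.
\end{remark}

\subsection{Classification of rates}
A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. Boxes, polytopes and ellipsoids are examples.

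\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{a:noise}--\ref{a:density} hold, let $\Theta$ be semialgebraic, and let $K_\theta$ be nonconstant on $\Theta$.
\begin{enumerate}
\item The Bayes regret $\Bay_T$ has the order of one of
\[
(\log T)^{\beta+1},\qquad T^\alpha(\log T)^\beta,\qquad\sqrt T,
\]
where $\alpha\in(0,1/2)$ is rational and $\beta\in\{0,1,2,\ldots\}$.
\item $\Mm_T\asymp\sup_\Theta\rho_T$. This has the order of $\log T$, or of $T^\gamma$ for a rational $\gamma\in(0,1/2]$.
\end{enumerate}
Conversely, each rate in either list occurs for an affine family with one input, nilpotent $A_\theta$, $Q=I$, $R=1$ and Gaussian noise. Each Bayes rate below $\sqrt T$ occurs with CI holding almost everywhere. Each minimax rate below $\sqrt T$ occurs with CI holding everywhere.
\end{theorem}

The two lists are derived in Section~\ref{sec:class}, and the converse in Section~\ref{sec:ill}. Rationality of the minimax exponent is due to \cite{Liu26b}, for Gaussian noise and parameter balls. Our additions on the minimax side are that every exponent occurs and that one policy attains the minimax and Bayes orders together.

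At a single model, CI is a rank condition. On a fixed set, the corresponding question is intractable.

\begin{corollary}\label{cor:hard}
Given an affine family with integer coefficient matrices, a parameter box and standard Gaussian noise, it is NP-hard to distinguish $\Mm_T\asymp\sqrt T$ from $\Mm_T\asymp\log T$.
\end{corollary}

\section{Certainty Equivalence and Regret Upper Bounds}\label{sec:upper}
This section uses Assumptions~\ref{a:noise} and \ref{a:models} only.

\subsection{Geometry of the profile}
Put $H_\theta=P_\theta F_\theta$, and define a pseudometric and a seminorm by
\[
\delta(\theta,\theta')=\norm{K_\theta-K_{\theta'}}+\norm{F_\theta-F_{\theta'}},
\qquad
q_\theta(v)=\norm{B[v]^\top H_\theta}+\norm{\cZ_\theta v}.
\]
The gain is nonlinear in $\theta$. Nevertheless, $\delta$ is comparable to $q_\theta$ with no remainder term, at any distance and whether or not CI holds.

\begin{lemma}\label{lem:linear}
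For $\theta,\theta'\in\cS$, $v=\theta'-\theta$ and any matrix $z$ of the same size,
\begin{gather}
\delta(\theta,\theta')\simeq\norm{K_{\theta'}-K_\theta}+\norm{\cZ_\theta v}\simeq q_\theta(v),\label{eq:lin}\\
q_\theta(z)\simeq\norm{DK_\theta[z]}+\norm{\cZ_\theta z},\label{eq:qDK}\\
\norm{\cZ_\theta z-\cZ_{\theta'}z}+|q_\theta(z)-q_{\theta'}(z)|\le C\delta(\theta,\theta')\norm z.\label{eq:base}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:riccati}. For $r>0$ define
\[
\norm v_{\theta,r}^2=\norm{\cZ_\theta v}^2+r\norm v^2,
\qquad r_\theta(t)=\varphi_\theta(t)/t .
\]
The norm measures the information per step about direction $v$ under gain $K_\theta$ and probing variance $r$. The number $r_\theta(t)$ will be the appropriate probing variance at time $t$. By \eqref{eq:phi} it is nonincreasing in $t$, and
\[
1/t\le r_\theta(t)\le\bar r:=1+\max_{\cS\times\cS}\delta^2 .
\]
When $\varphi_\theta(t)\ge2$, call a maximizer $z$ in \eqref{eq:phi} a \emph{witness} at $(\theta,t)$. Both arguments of the minimum are then at least $\varphi_\theta(t)/2$. With $r=r_\theta(t)$, this gives
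\begin{equation}\label{eq:witness}
\norm{K_{\theta+z}-K_\theta}^2\ge\frac r2,
\qquad\norm z^2\le\frac2{tr},
\qquad t\norm z_{\theta,r}^2\le3 .
\end{equation}

The next lemma is the main use of convexity. Its first part says that $r_\theta(t)$ varies slowly in the information norm. Its second part says that it cannot collapse along a segment.

\begin{lemma}\label{lem:geometry}
Let $\theta,\theta'\in\Theta$ and $t\ge1$.
\begin{enumerate}
\item For every $r\ge r_\theta(t)$,
\begin{equation}\label{eq:slow}
r_{\theta'}(t)+\delta(\theta,\theta')^2\le Cr\bigl(1+t\norm{\theta'-\theta}_{\theta,r}^2\bigr).
\end{equation}
\item For $0<s\le1$ and $\vartheta=\theta'+s(\theta-\theta')$,
\begin{equation}\label{eq:segment}
s^2\bigl(r_\theta(t)+\delta(\theta,\theta')^2\bigr)
\le C\bigl(r_\vartheta(t)+\delta(\vartheta,\theta')^2\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, put $v=\theta'-\theta$, $m=1+t\norm v_{\theta,r}^2$ and $v_1=v/\sqrt m$. Then $\theta+v_1\in\Theta$ and $t\norm{v_1}_{\theta,r}^2<1$. So $v_1$ is feasible in \eqref{eq:phi}, and $\norm{v_1}^{-2}>tr\ge\varphi_\theta(t)$. This forces $\norm{K_{\theta+v_1}-K_\theta}^2\le r$. Also $\norm{\cZ_\theta v_1}^2\le1/t\le r$. Hence $q_\theta(v_1)^2\le Cr$ by \eqref{eq:lin}, and homogeneity of $q_\theta$ gives
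\begin{equation}\label{eq:slowd}
\delta(\theta,\theta')^2\le Crm .
\end{equation}

Let $r'=r_{\theta'}(t)$. We may assume $r'>2rm$, so there is a witness $z$ at $(\theta',t)$. By \eqref{eq:base}, \eqref{eq:witness} and \eqref{eq:slowd},
\[
t\norm z_{\theta,r}^2\le2t\norm{\cZ_{\theta'}z}^2+Ctrm\norm z^2\le C .
\]
Thus $1+t\norm{v+z}_{\theta,r}^2\le Cm$. Applying \eqref{eq:slowd} to both $\theta'$ and $\theta'+z$ yields $r'/2\le\norm{K_{\theta'+z}-K_{\theta'}}^2\le Crm$.

For part 2, put $D=\delta(\theta,\theta')$, $r=r_\theta(t)$ and $r'=r_\vartheta(t)$. By \eqref{eq:lin} with base point $\theta'$, we have $\delta(\vartheta,\theta')\simeq sD$. This bounds $s^2D^2$ as required and gives $\delta(\theta,\vartheta)\le CD$. The bound on $s^2r$ is immediate if $r\le D^2$, if $r\le r'$, or if $tr\le C_*$ for a constant $C_*\ge2$ chosen below.

In the remaining case, take a witness $z$ at $(\theta,t)$. Then $\delta(\theta,\vartheta)\norm z\le C/\sqrt t$. By Lemma~\ref{lem:linear} and \eqref{eq:witness},
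\[
t\norm z_{\vartheta,r'}^2\le C,
\qquad q_\vartheta(z)\ge c\sqrt r-C/\sqrt t\ge c\sqrt r/2,
\]
where the last step fixes $C_*$. The point $\vartheta+sz=(1-s)\theta'+s(\theta+z)$ lies in $\Theta$. Part 1 with base point $\vartheta$ gives
\[
s^2r\le Cq_\vartheta(sz)^2\le C\delta(\vartheta,\vartheta+sz)^2\le Cr'.\qedhere
\]
\end{proof}

\subsection{Certainty equivalence with local probing}
The models in $\Theta$ need not share a stabilizing gain. Appendix~\ref{app:epoch} constructs a switching routine \textsc{Return}, which brings the state into a fixed ball $\norm x\le b_0$, and specifies a constant $\Lambda$.

The procedure $\textsc{Epoch}(\vartheta,\sigma,N)$ starts in that ball. Time is counted from its start, and each $\eta$ below is a fresh $N(0,I)$ vector.
\begin{enumerate}
\item Apply $u_i=-K_\vartheta x_i+\sigma\eta_i$ for $i=0,\ldots,N-1$. Stop with an \emph{alarm} at the first $i\le N$ for which $\sum_{k\le i}\norm{x_k}^2>\Lambda N$. In either case, run \textsc{Return} afterwards.
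\item If there was no alarm, let $Y$ be the least-squares coefficient of $x_{i+1}$ on $(x_i,\eta_i)$, $1\le i<N$. Output the $\widehat\theta\in\Theta$ that minimizes $\norm{\widehat\theta M-Y}$, where
\[
M=\begin{bmatrix}I&0\\-K_\vartheta&\sigma I\end{bmatrix}.
\]
\item If there was an alarm, repeat $N$ times: apply input $0$, apply an input $\eta$, and run \textsc{Return}. Estimate $\theta$ by least squares from the $N$ transitions with input $\eta$. Output the projection $\widehat\theta$ of this estimate onto $\Theta$.
\end{enumerate}

\begin{lemma}\label{lem:epoch}
Let $\theta,\vartheta\in\Theta$, $0<\sigma^2\le2\bar r$ and $N\ge2$. Under model $\theta$, the procedure lasts at least $N$ steps, terminates almost surely, and satisfies
\begin{align}
\E\sum_{t\text{ in the epoch}}\norm{u_t+K_\theta x_t}^2&\le C\bigl(1+N\delta(\theta,\vartheta)^2+N\sigma^2\bigr),\label{eq:epochloss}\\
N\,\E\norm{\widehat\theta-\theta}_{\vartheta,\sigma^2}^2&\le C.\label{eq:epochest}
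\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:epoch}. Algorithm~\ref{alg} chooses the probing variance by maximizing over a unit ellipsoid around the current estimate. This ellipsoid need not contain the true model. Lemma~\ref{lem:geometry} makes a larger confidence set unnecessary, and so no logarithmic factor is lost.

\begin{algorithm}[ht]
\caption{Certainty equivalence with local probing}\label{alg}
\begin{algorithmic}[1]
\State run \textsc{Return}, choose any $\theta_1\in\Theta$, and set $\sigma_1=1$
\For{$j=1,2,\ldots$, with $N_j=2^j$}
\State $\theta_{j+1}\gets\textsc{Epoch}(\theta_j,\sigma_j,N_j)$
\State $\cC_j\gets\{\vartheta\in\Theta:N_j\norm{\vartheta-\theta_{j+1}}_{\theta_j,\sigma_j^2}^2\le1\}$
\State $\sigma_{j+1}^2\gets\max_{\vartheta\in\cC_j}\{r_\vartheta(N_{j+1})+\delta(\vartheta,\theta_{j+1})^2\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The function being maximized is upper semicontinuous, so the update is well defined and measurable. It always gives $0<\sigma_j^2\le2\bar r$.

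\subsection{Regret at every model}
\begin{proof}[Proof of Theorem~\ref{thm:profile}, part 1]
Fix the true model $\theta$. Write $r_j=r_\theta(N_j)$ and $\delta_j=\delta(\theta,\theta_j)$, and put
\[
\chi_0=1,\qquad\chi_j=1+N_j\norm{\theta_{j+1}-\theta}_{\theta_j,\sigma_j^2}^2 .
\]
By \eqref{eq:epochest}, the conditional mean of $\chi_j$ at the start of epoch $j$ is at most $C$. Hence $\E[\chi_j\chi_{j-1}]\le C$.

We first show that the algorithm probes enough. The point $\theta_{j+1}+\chi_j^{-1/2}(\theta-\theta_{j+1})$ belongs to $\cC_j$. So \eqref{eq:segment} gives $r_{j+1}+\delta_{j+1}^2\le C\chi_j\sigma_{j+1}^2$. Since $\sigma_1=1$, we obtain
\begin{equation}\label{eq:enough}
r_j+\delta_j^2\le C\chi_{j-1}\sigma_j^2\qquad(j\ge1).
\end{equation}

Next we show that it does not probe too much. By \eqref{eq:base} and \eqref{eq:enough}, every $v$ satisfies
\[
\norm v_{\theta,r_j}^2\le2\norm{\cZ_{\theta_j}v}^2+C(r_j+\delta_j^2)\norm v^2
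\le C\chi_{j-1}\norm v_{\theta_j,\sigma_j^2}^2 .
\]
Each $\vartheta\in\cC_j$ has $N_j\norm{\vartheta-\theta}_{\theta_j,\sigma_j^2}^2\le2\chi_j$. Therefore \eqref{eq:slow} gives
\[
r_\vartheta(N_j)+\delta(\theta,\vartheta)^2\le Cr_j\chi_j\chi_{j-1}
\qquad(\vartheta\in\cC_j).
\]
Now $\theta_{j+1}\in\cC_j$ and $r_\vartheta(N_{j+1})\le r_\vartheta(N_j)$. The triangle inequality for $\delta$ yields $\sigma_{j+1}^2+\delta_{j+1}^2\le Cr_j\chi_j\chi_{j-1}$.

By \eqref{eq:epochloss}, the expected control loss of epoch $j+1$ is at most $C(1+N_jr_j)\le C\varphi_\theta(2^j)$. The initial \textsc{Return} and the first epoch cost at most $C$. Epoch $j+1$ starts no earlier than time $2^{j+1}-2$, so it starts before $T\ge2$ only if $2^j\le T$. Summing gives $L_T^{\pi^\circ}(\theta)\le C\rho_T(\theta)$, and Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}
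Assumptions~\ref{a:noise}--\ref{a:density} hold throughout this section.

\subsection{From control loss to testing}
For a fixed policy, let
\[
\ell_t(\theta)=\E_\theta^\pi\sum_{i=t}^{2t-1}\norm{u_i+K_\theta x_i}^2 .
\]
Information beyond what optimal feedback supplies must be paid for in control loss \cite{ZS22,Liu26a}. We use the following two-point form of this principle, which is close to \cite[Lemma~7]{Liu26b}. It is proved in Appendix~\ref{app:twopoint}.

\begin{lemma}\label{lem:twopoint}
There are constants $c_0\in(0,1]$ and $t_0$ with the following property. Let $t\ge t_0$ be an integer, $0<r\le\bar r$ and $\theta,\theta'\in\cS$. If $L_{2t}^\pi(\theta)\le tr$ and $t\norm{\theta'-\theta}_{\theta,r}^2\le c_0$, then
\[
\ell_t(\theta)+\ell_t(\theta')\ge ct\norm{K_{\theta'}-K_\theta}^2 .
\]
\end{lemma}

\subsection{Averaging over models and time scales}\label{sec:average}
Two difficulties remain. The hard alternative depends on $\theta$, so averaging could count some alternatives too often. Also, early probing helps on all later time scales, so losses on different scales cannot simply be added. We handle the first by drawing the alternative uniformly from a convex neighborhood. We handle the second by charging $\varphi_\theta(N)$ to times of order $\sqrt{NT}$.

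\begin{proof}[Proof of Theorem~\ref{thm:profile}, parts 2 and 3]
Let $n$ be the largest integer with $2^{2n+1}\le\lfloor T/2\rfloor$. We may assume that $2^n\ge t_0$ and that the last assertion of Lemma~\ref{lem:compare} applies. Smaller $T$ are covered by enlarging $C$, since $\varphi_\theta(t)\le\bar rt$. Because $T<16\cdot4^n$ and $\varphi_\theta(2t)\le2\varphi_\theta(t)$,
\begin{equation}\label{eq:quartic}
\rho_T(\theta)\le15\sum_{i=0}^n\varphi_\theta(4^i).
\end{equation}

Fix a policy and write $L(\theta)=L_{\lfloor T/2\rfloor}^\pi(\theta)$. Fix $0\le i\le n$, and put $N=4^i$ and $t=2^{n+i}\ge N$. Define the convex sets
\[
U_\theta(h)=\{\theta'\in\Theta:t\norm{\theta'-\theta}_{\theta,r_\theta(N)}^2\le h\},
\qquad U_\theta=U_\theta(c_0).
\]
They have positive measure. Contraction toward $\theta$ shows that
\begin{equation}\label{eq:doubling}
\lambda(U_\theta(h))\le(h/c_0)^{d/2}\lambda(U_\theta)\qquad(h\ge c_0).
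\end{equation}
Let $\bar\ell_t(\theta)$ be the average of $\ell_t$ over $U_\theta$.

\emph{Step 1: a pointwise bound.} We claim that
\begin{equation}\label{eq:pointwise}
\varphi_\theta(4^i)\le C\bigl(1+\ell_t(\theta)+\bar\ell_t(\theta)\bigr)+2^{i-n}L(\theta).
\end{equation}
Put $r=r_\theta(N)$, so that $tr=2^{n-i}\varphi_\theta(N)$. The claim is trivial if $L(\theta)>tr$ or $\varphi_\theta(N)<2$. Otherwise take a witness $z$ at $(\theta,N)$ and put $s^2=c_0N/(3t)$. By \eqref{eq:witness} and \eqref{eq:lin},
\[
\theta+sz\in U_\theta,\qquad tq_\theta(sz)^2\ge c\varphi_\theta(N).
\]
Let $\theta^*$ maximize $q_\theta(\cdot-\theta)$ over $U_\theta$. The subset $\frac34\theta^*+\frac14U_\theta$ has relative volume $4^{-d}$, and on it the seminorm is at least half its maximum. So $tq_\theta(\theta'-\theta)^2$ has average at least $c\varphi_\theta(N)$ over $\theta'\in U_\theta$.

On $U_\theta$ we have $t\norm{\cZ_\theta(\theta'-\theta)}^2\le1$. By \eqref{eq:lin}, the average of $t\norm{K_{\theta'}-K_\theta}^2$ is therefore at least $c\varphi_\theta(N)-C$. Averaging Lemma~\ref{lem:twopoint} over $\theta'$ proves \eqref{eq:pointwise}.

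\emph{Step 2: bounded overlap.} Suppose $\theta'\in U_\theta$. Put $v=\theta'-\theta$, $r=r_\theta(N)$ and $r'=r_{\theta'}(N)$. Since $N\le t$, inequality \eqref{eq:slow} gives $r'+\delta(\theta,\theta')^2\le Cr$. Then \eqref{eq:base} gives $N\norm v_{\theta',r'}^2\le C$, and \eqref{eq:slow} with the roles exchanged gives $r\le Cr'$. Consequently
\[
\norm\cdot_{\theta,r}\simeq\norm\cdot_{\theta',r'} .
\]
It follows that $\theta\in U_{\theta'}(C)$ and $U_{\theta'}\subseteq U_\theta(C)$. The second inclusion and \eqref{eq:doubling} give $\lambda(U_\theta)\ge c\lambda(U_{\theta'})$. Hence, for every $\theta'$,
\[
\int\frac{\mathbf 1\{\theta'\in U_\theta\}}{\lambda(U_\theta)}\,\lambda(d\theta)
\le C\frac{\lambda(U_{\theta'}(C))}{\lambda(U_{\theta'})}\le C .
\]
Tonelli's theorem now gives $\int\bar\ell_t\,d\lambda\le C\int\ell_t\,d\lambda$.

\emph{Step 3: summation.} The blocks $[2^{n+i},2^{n+i+1})$, $0\le i\le n$, are disjoint and lie in $[0,\lfloor T/2\rfloor)$. Also $\sum_i2^{i-n}\le2$. Integrate \eqref{eq:pointwise}, sum over $i$, and use \eqref{eq:quartic} and Lemma~\ref{lem:compare}. The result is
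\[
\int\rho_T\,d\lambda\le C(n+1)+C\int L\,d\lambda\le C\log T+C\int R_T^\pi\,d\lambda .
\]
This proves part 2.

\emph{Step 4: absorbing the logarithm.} Let $K_\theta$ be nonconstant on $\Theta$. In this step constants may depend on $\Theta$. We use the translation argument of \cite[Section~6]{Liu26b}. At some relative interior point, $DK_\theta[v]\ne0$ for a unit $v\in\cV$. So there is a relatively open ball $O\subseteq\Theta$ such that, for all $\theta\in O$ and all small $\varepsilon>0$,
\[
\theta+\varepsilon v\in\Theta,\qquad\norm{K_{\theta+\varepsilon v}-K_\theta}\ge c\varepsilon .
\]
Apply Lemma~\ref{lem:twopoint} with $r=1$ and $\varepsilon$ a small constant times $t^{-1/2}$. It gives
\[
1\le C\bigl(\ell_t(\theta)+\ell_t(\theta+\varepsilon v)\bigr)+L(\theta)/t\qquad(\theta\in O).
\]
Integrating over $O$ and summing over the same blocks gives $n+1\le C\int L\,d\lambda$. Thus $\Bay_T\ge c\log T$ for large $T$. Together with parts 1 and 2, this proves part 3.
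\end{proof}

\subsection{Criteria and classification}\label{sec:class}
\begin{proof}[Proof of Theorem~\ref{thm:criteria}]
By Lemma~\ref{lem:linear}, $\norm{K_{\theta+v}-K_\theta}$ is at most $C\norm v$. Under CI it is also at most $C(1+\kappa(\theta))\norm{\cZ_\theta v}$. A minimum of two numbers is at most their geometric mean, so
\begin{equation}\label{eq:phiupper}
1\le\varphi_\theta(t)\le C\min\{1+\kappa(\theta)^2,\sqrt t\}.
\end{equation}
With Theorem~\ref{thm:profile}, this proves sufficiency in parts 1 and 2 and the bound $\Bay_T=O(\sqrt T)$. If $\kappa<\infty$ almost everywhere, dominated convergence gives $\Bay_T=o(\sqrt T)$.

Now let $\theta$ be a relative interior point and $v\in\cV$. If $\cZ_\theta v\ne0$, inserting $v/(\sqrt t\norm{\cZ_\theta v})$ in \eqref{eq:phi} gives
\[
\liminf_{t\to\infty}\varphi_\theta(t)\ge\norm{DK_\theta[v]}^2/\norm{\cZ_\theta v}^2 .
\]
If $\cZ_\theta v=0$ and $DK_\theta[v]\ne0$, inserting $t^{-1/4}v$ gives $\liminf_t\varphi_\theta(t)/\sqrt t>0$. Therefore $\liminf_T\rho_T(\theta)/\log_2T\ge\kappa(\theta)^2$, and $\liminf_T\rho_T(\theta)/\sqrt T>0$ where CI fails. Fatou's lemma and part 2 of Theorem~\ref{thm:profile} complete part 3. They also give
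\begin{equation}\label{eq:L2}
\int\kappa^2\,d\lambda\le C\Bigl(1+\liminf_{T\to\infty}\frac{\Bay_T}{\log T}\Bigr),
\end{equation}
which completes part 1.

Finally, suppose $\Mm_T=O(\log T)$. Apply \eqref{eq:L2} to any closed $d$-dimensional ball contained in $\Theta$. Its Bayes regret is at most $\Mm_T$, and $C$ does not depend on the ball. So the averages of $\kappa^2$ over these balls are uniformly bounded. The function $\kappa$ is lower semicontinuous, being the supremum of $\norm{DK_\theta[v]}/(\norm{\cZ_\theta v}+\varepsilon)$ over $v\in\cV$ and $\varepsilon>0$. It is therefore bounded on the relative interior of $\Theta$, and hence on $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, parts 1 and 2]
The matrix $P_\theta$ is the unique positive semidefinite solution of an algebraic equation. By the Tarski--Seidenberg theorem, $K_\theta$ and $(\theta,t)\mapsto\varphi_\theta(t)$ are semialgebraic. Thus $\Phi(t)=\int\varphi_\theta(t)\,\lambda(d\theta)$ is a constant times the volume of
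\[
\{(\theta,y):\theta\in\Theta,\ 0\le y\le\varphi_\theta(t)\},
\]
which is a semialgebraic family of bounded sets.

We use two published facts. First, the finite volumes of a globally subanalytic family, in particular a semialgebraic one, are given by a polynomial in globally subanalytic functions of the parameter and their logarithms \cite{CLR00}. Second, a globally subanalytic function of one variable has a convergent Puiseux expansion at infinity \cite{vdD86}. The logarithm of a positive Puiseux series is a multiple of $\log t$ plus a Puiseux series. So for large $t$, the function $\Phi$ is a polynomial in $\log t$ whose coefficients are Puiseux series. Taking the leading term gives
\[
\Phi(t)\asymp t^\alpha(\log t)^\beta,\qquad\alpha\in\mathbb Q,\quad\beta\in\{0,1,\ldots\}.
\]
By \eqref{eq:phiupper}, $0\le\alpha\le1/2$, and $\beta=0$ if $\alpha=1/2$. The dyadic sum of $\Phi$ has order $T^\alpha(\log T)^\beta$ if $\alpha>0$, and $(\log T)^{\beta+1}$ if $\alpha=0$. Theorem~\ref{thm:profile} gives part 1.

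Similarly, $\sup_\theta\varphi_\theta(t)$ is semialgebraic, so it has order $t^\gamma$ for a rational $\gamma\in[0,1/2]$. If $\gamma=0$, then $\sup_\Theta\rho_T\asymp\log T$, and $\Bay_T\le\Mm_T\le C\sup_\Theta\rho_T$ proves part 2. If $\gamma>0$, then $\sup_\Theta\rho_T\asymp T^\gamma$. In that case \eqref{eq:pointwise} with $i=n$ and Lemma~\ref{lem:compare} give the matching bound $\sup_\theta\varphi_\theta(4^n)\le C(1+\Mm_T)$.
\end{proof}

\section{Illustrations: Every Rate Occurs}\label{sec:ill}
This section proves the converse in Theorem~\ref{thm:rates} and Corollary~\ref{cor:hard}. We take $\cS=\Theta$, $Q=I$, $R=1$ and a scalar input. A superscript $+$ denotes the next state. Every coordinate receives independent standard Gaussian noise, which we omit from the equations.

\subsection{Embedding a polynomial in the optimal gain}
Let $f:\R^k\to\R^l$ be a polynomial map. Write it as a product of matrices affine in $\mu$, as is standard in algebraic complexity \cite{Val79}:
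\[
f(\mu)=G_h(\mu)\cdots G_1(\mu),\qquad h\ge2 .
\]
Explicitly, $G_i=(1,\mu^\top)^\top\otimes I_{(k+1)^{i-1}}$ for $i<h$ generates all monomials of degree below $h$, and a constant matrix $G_h$ combines them.

An \emph{$f$-branch} with scalar source $s$ and reference $\xi\in\R^l$ consists of states $s_i,e_i$ for $1\le i\le h$ and a final state $o$, with
\begin{gather*}
s_1^+=s,\qquad e_1^+=\xi,\qquad o^+=G_h(\mu)s_h+e_h,\\
s_{i+1}^+=G_i(\mu)s_i,\qquad e_{i+1}^+=e_i\qquad(i<h).
\end{gather*}
The source and the reference travel separately and meet at $o$. The total state cost that they generate is
\begin{equation}\label{eq:branch}
p_f(\mu)s^2+2sf(\mu)^\top\xi+(h+1)\norm\xi^2,
\qquad p_f=1+\sum_{i=1}^h\norm{G_i\cdots G_1}^2 .
\end{equation}

In the systems below, the references are pure noise states and form level $0$. The matrix $A_\theta$ sends each level to the next, and the input enters level $1$. Thus $A_\theta$ is nilpotent and every model is stabilizable and observable. The Riccati equation has a block-diagonal solution, computed backward through the levels. Consequently $K_\theta$ acts only on level $0$. The optimal input minimizes $u^2$ plus the total downstream cost of $u$ and the references. We display only the level-$0$ entries of $K_\theta$.

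\subsection{All Bayes rates}
Let $\Omega\subset\R^k$ be a convex semialgebraic body, and take parameters $(\mu,a,b)\in\Omega\times[1,2]^2$. The system has references $\xi_0\in\R$ and $\xi\in\R^l$, a state $y^+=a\xi_0+bu$, and an $f$-branch with source $u$ and reference $\xi$. The parameterization is affine and injective. By \eqref{eq:branch},
\[
K_\theta=\frac{(ab,\ f(\mu)^\top)}S,\qquad S=1+b^2+p_f(\mu).
\]

\begin{proposition}\label{prop:universal}
In this family, CI fails exactly where $f(\mu)=0$. Moreover,
\[
\varphi_\theta(t)\le C\min\{\norm{f(\mu)}^{-2},\sqrt t\},
\]
and the reverse inequality holds, with a constant $c$, whenever $a,b\le3/2$.
\end{proposition}

\begin{proof}
The matrix $G_1$ contains $\mu$. So for a direction $v=(v_\mu,v_a,v_b)$,
\[
\norm{\cZ_\theta v}\simeq\norm{v_\mu}+|v_a-v_b\,ab/S|+|v_b|\norm{f(\mu)} .
\]
Since $f$ is bounded on $\Omega$, this is at least $c\norm{f(\mu)}\norm v$. Hence $\kappa\le C/\norm{f(\mu)}$, and \eqref{eq:phiupper} gives the upper bound.

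Now take $v=(0,ab/S,1)$. Then $\norm{\cZ_\theta v}\simeq\norm{f(\mu)}$. The derivative of $ab/S$ in this direction is $a(S-b^2)/S^2\ge c$. So CI fails where $f$ vanishes. If $a,b\le3/2$, the perturbation $\varepsilon v$ is feasible in \eqref{eq:phi} for
\[
\varepsilon=c\min\{t^{-1/4},\ t^{-1/2}\norm{f(\mu)}^{-1}\}.
\]
Both arguments of the minimum in \eqref{eq:phi} are then at least $ct\varepsilon^2$, which proves the lower bound.
\end{proof}

Fix integers $\beta\ge0$ and $m,p\ge1$. Let $\Omega$ be a product of $\beta+1$ unit balls of $\R^m$, and take
\[
f(\mu)=\prod_{i=0}^\beta\norm{\mu^{(i)}}^{2p},\qquad\nu=\frac m{4p}.
\]
Under $\lambda$, the variables $\norm{\mu^{(i)}}^m$ are independent and uniform on $[0,1]$. Their product has density $\log^\beta(1/y)/\beta!$. Proposition~\ref{prop:universal} gives
\begin{align*}
\int\varphi_\theta(t)\,d\lambda
&\asymp\int_0^1\min\{y^{-1/\nu},\sqrt t\}\log^\beta(1/y)\,dy\\
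&\asymp
\begin{cases}
t^{(1-\nu)/2}(\log t)^\beta,&\nu<1,\\
(\log t)^{\beta+1},&\nu=1,\\
1,&\nu>1,
\end{cases}
\end{align*}
as one sees by splitting the integral at $y=t^{-\nu/2}$. By Theorem~\ref{thm:profile}, the respective Bayes rates are $T^{(1-\nu)/2}(\log T)^\beta$, $(\log T)^{\beta+2}$ and $\log T$. Every positive rational $\nu$ is available, and CI holds almost everywhere. The choice $f=0$ gives $\sqrt T$. This realizes the whole Bayes list.

For small examples, the same integral gives $\Bay_T\asymp T^{3/8}$ for $f=\mu^2$ on $[0,1]$, and $\Bay_T\asymp T^{1/4}\log T$ for $f=\mu_1\mu_2$ on $[0,1]^2$.

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Given a subset-sum instance with integers $n_1,\ldots,n_k$ and target $n_0$, take $\Omega=[0,1]^k$ and
\[
f(\mu)=\Bigl(\mu_1(1-\mu_1),\ldots,\mu_k(1-\mu_k),\ \sum_{i=1}^kn_i\mu_i-n_0\Bigr).
\]
With $h=3$, the family has $O(k^2)$ states and can be written down in polynomial time. The instance is solvable exactly when $f$ has a zero in $\Omega$. By Proposition~\ref{prop:universal} and part 2 of Theorem~\ref{thm:rates}, $\Mm_T\asymp\sqrt T$ in that case, and $\Mm_T\asymp\log T$ otherwise.
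\end{proof}

\subsection{All minimax exponents}
The choices $f=1$ and $f=0$ above give the minimax rates $\log T$ and $\sqrt T$. Let $\gamma=m/p\in(0,1/2)$ with integers $m,p\ge1$. Put $k=p-m$ and $j=p-2m$, so that $1\le j<k$.

Take parameters $(\mu,b)\in[0,1]^2$. Use a $\mu^j$-branch with source $bu$ and a $\mu^k$-branch with source $u$, each with its own scalar reference. By \eqref{eq:branch},
\[
K_\theta=\frac{(b\mu^j,\ \mu^k)}{S(\mu,b)},
\qquad\norm{\cZ_\theta v}\simeq|v_\mu|+|v_b|\norm{K_\theta},
\]
where $S\ge1$ is a polynomial. For $\mu>0$, the map $\cZ_\theta$ is injective on $\cV$. For $\mu=0$, its kernel is the $b$-direction, along which the gain stays zero. So CI holds everywhere.

Changing $b$ first and $\mu$ second shows that $\norm{K_{\theta+v}-K_\theta}\le C(|v_\mu|+\mu^j|v_b|)$. A feasible $v$ in \eqref{eq:phi} has $tv_\mu^2\le C$ and $tv_b^2\mu^{2k}\le C$, and also $\norm v^{-2}\le v_b^{-2}$. Hence $\varphi_\theta(t)\le C$ at $\mu=0$, and for $\mu>0$,
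\[
\varphi_\theta(t)\le C\bigl(1+\min\{\mu^{-2m},\sqrt t\,\mu^j\}\bigr)\le Ct^\gamma .
\]
The last step holds because both terms of the minimum equal $t^\gamma$ at $\mu_*=t^{-1/(2p)}$.

Conversely, at $\theta=(\mu_*,0)$ the perturbation $v=(0,ct^{-\gamma/2})$ is feasible, since $t^{1-\gamma}\mu_*^{2k}=1$. As $t^{1-\gamma}\mu_*^{2j}=t^\gamma$, both arguments of the minimum in \eqref{eq:phi} are at least a constant times $t^\gamma$. Therefore $\Mm_T\asymp T^\gamma$, which completes the proof of Theorem~\ref{thm:rates}.

\section{Conclusion}
On a convex model set, one explicit profile bounds the regret of a single policy at every model, and its average gives the order of the optimal Bayes regret. Logarithmic regret is decided by the size of the CI condition number: square integrability for the average, and boundedness for the worst case. Between the logarithmic and square-root rates, affine families realize every rational power of the horizon times every nonnegative integer power of its logarithm. Convexity is used in both the upper and the lower bound, and we make no claim for nonconvex sets. The constants are not sharp, and Algorithm~\ref{alg} is not claimed to be computationally efficient in high dimension.

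\appendix
\section{Riccati Equations and Control Loss}\label{app:riccati}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Unprimed matrices refer to $\theta$ and primed ones to $\theta'$. Put $\Delta=K'-K$ and $\delta=\delta(\theta,\theta')$. We use the identities
\[
P=Q+K^\top RK+F^\top PF,\qquad RK=B^\top H,
\]
and their primed versions. Since $F'-F=\cZ_\theta v-B'\Delta$, we have $\delta\simeq\norm\Delta+\norm{\cZ_\theta v}$. Next,
\begin{align*}
P'-P={}&F'^\top(P'-P)F'+(K'^\top RK'-K^\top RK)\\
&+(F'^\top PF'-F^\top PF).
\end{align*}
By \eqref{eq:stable}, $\norm{P'-P}\le C\delta$, and so $\norm{H'-H}\le C\delta$. This proves \eqref{eq:base}. The identity $R\Delta=B[v]^\top H+B'^\top(H'-H)$ then gives $q_\theta(v)\le C\delta$.

To finish \eqref{eq:lin}, we show that $\norm\Delta\le Cq_\theta(v)$. This follows from boundedness if $\norm{\cZ_\theta v}>\varepsilon_0$. Otherwise $\widetilde F=A'-B'K=F+\cZ_\theta v$ satisfies \eqref{eq:stable}. Let $\widetilde P$ solve $\widetilde P=Q+K^\top RK+\widetilde F^\top\widetilde P\widetilde F$. As above, $\norm{\widetilde P-P}\le C\norm{\cZ_\theta v}$. Hence
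\[
E:=RK-B'^\top\widetilde P\widetilde F=-B[v]^\top H-B'^\top(\widetilde P\widetilde F-H)
\]
satisfies $\norm E\le Cq_\theta(v)$. Expanding $F'=\widetilde F-B'\Delta$ gives two standard cost-difference identities (see, for example, \cite{FGKM18}):
\begin{align*}
\widetilde P-P'&=\widetilde F^\top(\widetilde P-P')\widetilde F+\Delta^\top(R+B'^\top P'B')\Delta,\\
\widetilde P-P'&=F'^\top(\widetilde P-P')F'-\Delta^\top E-E^\top\Delta-\Delta^\top(R+B'^\top\widetilde PB')\Delta .
\end{align*}
The first gives $\tr(\widetilde P-P')\ge c\norm\Delta^2$. The second gives $\tr(\widetilde P-P')\le C\norm\Delta\norm E$. Thus $\norm\Delta\le C\norm E\le Cq_\theta(v)$.

Finally, put $Z=\cZ_\theta z$. The derivative formulas of \cite[Lemma~2]{Liu26a} are
\begin{align*}
DP_\theta[z]&=F^\top DP_\theta[z]F+Z^\top H+H^\top Z,\\
(R+B^\top PB)DK_\theta[z]&=B[z]^\top H+B^\top DP_\theta[z]F+B^\top PZ .
\end{align*}
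The first gives $\norm{DP_\theta[z]}\le C\norm Z$, and the second then gives \eqref{eq:qDK}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
With $e_t=u_t+K_\theta x_t$, the dynamics read $x_{t+1}=F_\theta x_t+B_\theta e_t+w_{t+1}$. The energy bound follows from \eqref{eq:stable} and Young's convolution inequality.

Let $K_{\theta,h}$ be the optimal gain with $h$ steps remaining. We use three facts from \cite[Lemma~4 and its proof]{Liu26a}, made uniform on $\cS$ by a finite cover and by increasing $\omega<1$ if necessary. The optimal $T$-step cost is within $C$ of $T\tr(P_\theta W)$. The gains satisfy $\norm{K_{\theta,h}-K_\theta}\le C\omega^h$. Every policy of finite cost satisfies
\[
R_T^\pi(\theta)\ge\lambda_{\min}(R)\,\E_\theta^\pi\sum_{t<T}\norm{u_t+K_{\theta,T-t}x_t}^2 .
\]
By the stationary Bellman identity, the expected cost of $\pi$ is at most $T\tr(P_\theta W)+x_0^\top P_\theta x_0+CL_T^\pi(\theta)$. This gives the second bound. For the last, we may assume that $R_T^\pi(\theta)$ is finite, and then so is $L_s^\pi(\theta)$ for $s=\lfloor T/2\rfloor$. The facts above give
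\[
L_s^\pi(\theta)\le CR_T^\pi(\theta)+C\omega^T(s+L_s^\pi(\theta)).
\]
For $T\ge C$, the final loss term can be absorbed on the left.
\end{proof}

\section{Estimation and Stability within an Epoch}\label{app:epoch}
\subsection{The return routine}
Cycling through finitely many gains is a classical device \cite{FB86}. Interrupting certainty equivalence when the state grows follows \cite{CCK20}.

\begin{lemma}\label{lem:return}
There are a radius $b_0$ and a routine with the following property. For every $\theta\in\cS$ and initial state $x$, the routine stops almost surely at a state of norm at most $b_0$, with expected control loss at most $C\norm x^2$.
\end{lemma}

\begin{proof}
By compactness and \eqref{eq:stable}, there are gains $K^{(1)},\ldots,K^{(m)}$ and an integer $h$ such that each $\theta\in\cS$ has an index $i_\theta$ with $\norm{(A_\theta-B_\theta K^{(i_\theta)})^h}\le1/4$. A stage applies the current gain for $h$ steps. If the norm of the state is at least halved, keep the gain. Otherwise pass to the next gain cyclically. Stop when $\norm x\le b_0$ at the start of a stage.

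A stage maps $x$ to $x'=\Psi x+\zeta$, where $\zeta$ is centered. For a known $D\ge1$ we have $\norm\Psi^2\le D$ and $\E\norm\zeta^2\le D$. Put $\Gamma=8D$ and $b_0^2=16D\Gamma^m$. Let $V=\Gamma^k\norm x^2$, where $k<m$ is the number of switches needed to reach $i_\theta$. Suppose $\norm x>b_0$.

Outcomes that keep the gain contribute at most $V/4$ to the conditional mean of the next value of $V$. If $k\ge1$, outcomes that switch contribute at most $2D\Gamma^{k-1}\norm x^2=V/4$. If $k=0$, a switch requires $\norm\zeta>\norm x/4$, and then $\norm{x'}\le2\norm\zeta$. Such outcomes contribute at most $4D\Gamma^{m-1}\le V/4$. So the mean of $V$, set to zero after stopping, is at least halved in each stage. A stage has expected loss at most $C\norm x^2\le CV$. Summing proves both claims.
\end{proof}

\subsection{Least squares}
We use two results of \cite[Lemmas~8 and 10]{Liu26a}. First, a random vector $\zeta$ with finite positive definite covariance admits $a_0,p_0>0$ such that $\Pp(|e^\top\zeta-y|\ge a_0)\ge p_0$ for all unit $e$ and all real $y$. Second, suppose that $\zeta_1,\ldots,\zeta_k$ are adapted to a filtration $(\cG_i)$ and that, for all unit $e$,
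\begin{equation}\label{eq:smallball}
\Pp(|e^\top\zeta_i|\ge a_0\mid\cG_{i-1})\ge p_0,
\qquad\E\sum_i\norm{\zeta_i}^2\le Ck .
\end{equation}
Then
\begin{equation}\label{eq:gram}
\Pp\Bigl(\sum_i\zeta_i\zeta_i^\top\not\succeq ckI\Bigr)\le Ck^{-2}.
\end{equation}
The second result is stated there for states, and its only hypotheses are \eqref{eq:smallball}.

Suppose also that $y_i=X\zeta_i+w_i'$, where $w_i'$ has the noise law, is independent of $\cG_i$, and is $\cG_{i+1}$-measurable. Let $\widehat X$ be the least-squares estimate, projected onto a closed convex set that contains $X$ and has diameter at most $C$. Then
\begin{equation}\label{eq:ols}
\E\norm{\widehat X-X}^2\le C/k .
\end{equation}
Indeed, outside the event in \eqref{eq:gram} the error is at most $\norm{\sum_iw_i'\zeta_i^\top}/(ck)$, and this martingale has second moment at most $Ck$. On that event the error is at most $C$.

\subsection{Proof of Lemma~\ref{lem:epoch}}
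The claims about duration follow from the construction and Lemma~\ref{lem:return}. Let $\tau$ be the alarm time, or $N$ if there is no alarm. Put
\[
\Xi=\sum_{i<N}(\norm{w_{i+1}}^2+\norm{\eta_i}^2),
\]
with unused $\eta_i$ drawn independently. Let $\bar w$ be a known upper bound on $\tr W+n_u$.

Call $\vartheta$ \emph{accurate} if $\norm{B_\theta(K_\vartheta-K_\theta)}\le\varepsilon_0$. In that case \eqref{eq:stable} gives
\[
\sum_{i\le\tau}\norm{x_i}^2\le C_1(b_0^2+\Xi)
\]
for a known $C_1\ge1$. We choose $\Lambda=C_1(b_0^2+2\bar w)$. Whether or not $\vartheta$ is accurate,
\begin{equation}\label{eq:overshoot}
\sum_{i<\tau}\norm{x_i}^2\le\Lambda N,\qquad\norm{x_\tau}^2\le C(N+\Xi).
\end{equation}

\emph{Control loss.} The expected loss before $\tau$ is at most $CN(\delta(\theta,\vartheta)^2+\sigma^2)$. By Lemma~\ref{lem:return}, the remaining expected loss is at most
\begin{equation}\label{eq:rest}
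C\,\E\norm{x_\tau}^2+CN\,\Pp(\text{alarm}).
\end{equation}
If $\vartheta$ is not accurate, then $\delta(\theta,\vartheta)\ge c$. By \eqref{eq:overshoot}, the quantity \eqref{eq:rest} is then at most $CN\le CN\delta(\theta,\vartheta)^2$. If $\vartheta$ is accurate, an alarm forces $\Xi>2\bar wN$. The fourth moment assumption gives
\[
\E\bigl[(N+\Xi)\mathbf 1\{\Xi>2\bar wN\}\bigr]\le C\operatorname{Var}(\Xi)/N\le C .
\]
Without an alarm, $x_\tau$ equals the state at time $N$ of the uninterrupted stable loop, whose second moment is at most $C$. So \eqref{eq:rest} is at most $C$ in the accurate case. This proves \eqref{eq:epochloss}.

\emph{Estimation error.} For $1\le i<N$, let $\zeta_i=(x_i,\eta_i)$ if $i\le\tau$, and $\zeta_i=(w_i,\eta_i)$ otherwise. Put $y_i=\theta M\zeta_i+w_{i+1}$, and let $\cG_i$ be generated by the noises and probes with index at most $i$. The event $\{i\le\tau\}$ belongs to $\cG_{i-1}$, so $\zeta_i$ is a predictable shift of $(w_i,\eta_i)$. Together with \eqref{eq:overshoot}, this verifies \eqref{eq:smallball}.

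If there is no alarm, these are the data used by the procedure, and $\widehat\theta M$ is the projection of $Y$ onto the convex set $\Theta M$. Thus \eqref{eq:ols} gives
\[
\E\bigl[\norm{(\widehat\theta-\theta)M}^2\,\mathbf 1\{\text{no alarm}\}\bigr]\le C/N .
\]
Since $\sigma$ is bounded and $\norm{A[v]}\le\norm{\cZ_\vartheta v}+C\norm{B[v]}$, we have
\[
\norm{vM}^2=\norm{\cZ_\vartheta v}^2+\sigma^2\norm{B[v]}^2\simeq\norm v_{\vartheta,\sigma^2}^2 .
\]

After an alarm, each of the $N$ regressors has the form $(A_\theta x+w,\eta)$, with $\norm x\le b_0$ and $(w,\eta)$ fresh. Conditionally on the history at the alarm, \eqref{eq:smallball} holds with $\cG_i$ the history through the $i$th probing input. So \eqref{eq:ols} bounds the conditional mean of $\norm{\widehat\theta-\theta}^2$ by $C/N$. Adding the two cases proves \eqref{eq:epochest}.\qed

\section{The Two-Point Inequality}\label{app:twopoint}
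\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Put $v=\theta'-\theta$. Let $\Pp$ and $\Pp'$ be the laws of the history through $u_{2t-1}$ under $\theta$ and $\theta'$, and let $\E$ refer to $\Pp$. Given the history through $u_i$, the two laws of $x_{i+1}$ differ by the translation
\[
m_i=(\cZ_\theta v)x_i+B[v](u_i+K_\theta x_i).
\]
Write $1-h_i$ for their Hellinger affinity. If $g$ is the square root of the noise density, then Assumption~\ref{a:density} gives
\[
h_i=\tfrac12\int(g(w-m_i)-g(w))^2\,dw\le C\norm{m_i}^2 .
\]
Lemma~\ref{lem:compare} and $L_{2t}^\pi(\theta)\le tr\le t\bar r$ give $\E\sum_{i<2t}\norm{x_i}^2\le Ct$. Hence
\[
\E\sum_ih_i\le Ct\norm v_{\theta,r}^2\le Cc_0 .
\]

We pass to total variation by a standard stopping argument (compare \cite{KLS86}). Fix $\varepsilon\in(0,1)$, and let $\tau$ be the first $i$ with $\sum_{k\le i}h_k>\varepsilon$, or $\infty$ if there is none. Let $\widetilde\Pp$ use the transitions of $\theta'$ for $i<\tau$ and those of $\theta$ afterwards. Along every path, the one-step affinities of $\Pp$ and $\widetilde\Pp$ have product at least $1-\varepsilon$. The affinity of the two laws is an average of these products, so $\TV(\Pp,\widetilde\Pp)\le\sqrt{2\varepsilon}$. The laws $\Pp'$ and $\widetilde\Pp$ agree on $\{\tau=\infty\}$. Therefore
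\[
\TV(\Pp,\Pp')\le\sqrt{2\varepsilon}+\widetilde\Pp(\tau<\infty)
\le2\sqrt{2\varepsilon}+Cc_0/\varepsilon .
\]
Choosing $\varepsilon$ and then $c_0$ small makes this at most $1/4$.

Let $\mathcal E$ be the event that $\sum_{i=t}^{2t-1}x_ix_i^\top\succeq ctI$. By \eqref{eq:gram}, $\Pp(\mathcal E)\ge3/4$ for $t\ge t_0$. On $\mathcal E$,
\begin{align*}
\sum_{i=t}^{2t-1}\bigl(\norm{u_i+K_\theta x_i}^2+\norm{u_i+K_{\theta'}x_i}^2\bigr)
&\ge\frac12\sum_{i=t}^{2t-1}\norm{(K_{\theta'}-K_\theta)x_i}^2\\
&\ge\frac{ct}2\norm{K_{\theta'}-K_\theta}^2 .
\end{align*}
The measure $\min(\Pp,\Pp')$ gives $\mathcal E$ mass at least $1/2$. Integrating the last inequality against it proves the lemma.
\end{proof}

\end{document}
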